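# How much reward does a feedback matrix need? A tight trade-off with learning time for linear readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning is too slow to train a large network directly, but it might train the feedback weights that instruct the network. This proposal rests on the hope that crude feedback is cheap to learn and good enough to use. We determine how far that holds for a plastic layer driving $p$ outputs through a fixed, unknown linear readout. If the readout is random and rotation invariant, any constant feedback matrix that halves the error every $\tau$ trials must carry $\Omega(p^2/\log\tau)$ bits about it. Conversely, for every well-conditioned readout, $O(p^2/\log\tau)$ one-bit rewards suffice to find such a matrix, whatever the number of neurons. Both bounds hold for $\tau$ between a constant and $\exp(cp/\log p)$. In this range, $R$ rewards buy a learning time of $\exp(\Theta(p^2/R))$. The lower bound also applies at every global minimum of a particular tanh task in which both layers are plastic. For orthogonal readouts, feedback that recirculates through the forward weights avoids the exponential. It learns $p$ associations in $O(p^{3/2}\log p)$ trials, where one-bit rewards alone need $\Omega(p^2)$.

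## 1 Introduction

A neuron far from the output can be told about its mistakes in two ways. One is a reward shared by all neurons. Correlating that reward with random perturbations gives a gradient estimate (Williams, 1992; Fiete & Seung, 2006), but learning slows as the dimension of the task grows (Werfel et al., 2005; Hiratani et al., 2022). The other is an error signal addressed to the individual neuron. Backpropagation supplies one, provided that the feedback pathway holds a copy of the forward weights.

An exact copy is not always necessary. Random feedback works on some tasks (Lillicrap et al., 2016), and feedback with the correct signs works on more (Liao et al., 2016). Lansdell et al. (2020) drew a natural conclusion: if rough feedback suffices, then even an inefficient reward-based method may be able to train it. They fitted feedback weights by node perturbation and proved consistency, with the forward weights held fixed, for shallow non-linear and deep linear networks. Related methods learn feedback from other perturbation statistics (Akrout et al., 2019; Bacho & Chu, 2024; Max et al., 2024; Kang et al., 2026).

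Consistency describes what happens once the weights have in effect been copied. The motivating hope was that learning could begin much earlier. Lower bounds for estimating weights or gradients do not settle this, because useful feedback need not resemble either. For instance, a generic square system can be stabilized by diagonal feedback with sufficiently different gains (Fisher & Fuller, 1958). We therefore ask how much reward is needed before the feedback produces learning at a given speed, by any means.

We answer this, up to constant factors, for a constant feedback matrix and a fixed, well-conditioned, rotation-invariant linear readout with $p$ outputs. Halving the error in $\tau$ trials costs $\Theta(p^2/\log\tau)$ reward bits, for $\tau$ from a constant up to $\exp(cp/\log p)$. Cheap feedback thus exists, since $O(p\log p)$ bits give convergence. But it is almost exponentially slow, and learning in polynomial time needs order $p^2/\log p$ bits. For orthogonal readouts we then show that this obstacle belongs to the architecture. A feedback system that reuses the forward weights is polynomially faster than learning from reward bits alone, even when the time spent training it is included.

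The closest earlier work is in control and random matrix theory. Mårtensson's (1991) unmixing problem asks for a short list of gain matrices, one of which stabilizes an unknown system. We give a version with a prescribed convergence rate. Ben Arous & Zeitouni (1998) proved large deviations for the eigenvalues of a real Gaussian matrix. Our lower bound needs an estimate that holds uniformly after multiplication by an arbitrary matrix. It uses a real analogue of a fact about complex invariant ensembles: eigenvalue phases enter the density only through the Vandermonde factor (Kieburg & Kösters, 2016). Our upper bound combines Fisher and Fuller's separation of timescales with Wedderburn rank reduction (Chu et al., 1995) and two-sided sketching (Nakatsukasa, 2020). To our knowledge neither the uniform estimate nor the matching construction was known.

## 2 Training feedback on a reward budget

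Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\sigma_k$ is the $k$-th largest singular value. Logarithms are natural, and mutual information is measured in bits.

### 2.1 Basic setup

A layer of $n$ neurons with activity $h$ drives $p\le n$ outputs through a fixed matrix $W\in\mathbb R^{p\times n}$. For a target $y$, the error is $e=Wh-y$, the loss is $\mathcal L=\frac12\|e\|^2$, and the true gradient is $W^{\mathsf T}e$. A feedback matrix $B\in\mathbb R^{p\times n}$, which absorbs the learning rate, gives the update

$$
h\leftarrow h-B^{\mathsf T}e,\qquad\text{so that}\qquad e\leftarrow(I-WB^{\mathsf T})e. \tag{1}
$$

If $h=Ux$ for a unit input $x$, this is the usual synthetic-gradient update of $U$. Orthonormal inputs give independent copies of (1).

We say that $B$ has *half-life* $\tau$ if all eigenvalues of $I-WB^{\mathsf T}$ have modulus at most $2^{-1/\tau}$. Otherwise, for almost every target, the error eventually decays more slowly than this or fails to decay. We say that $B$ *halves errors in $\tau$ trials* if $\|(I-WB^{\mathsf T})^t\|\le\frac12$ for all $t\ge\tau$. For integer $\tau$, the second property implies the first. Our lower bound assumes only the first, and our construction achieves the second.

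### 2.2 Rewards from perturbations

We call the feedback system the *teacher*. It is trained in a warm-up period, and a *trial* is one forward pass. During warm-up the teacher may set $h$, run (1) with any matrix it chooses, and add a perturbation $\zeta$ to the outputs. The perturbation changes the loss by

$$
\tilde{\mathcal L}-\mathcal L=\langle e,\zeta\rangle+\tfrac12\|\zeta\|^2 .
$$

A *reward bit* reports whether this change exceeds a threshold chosen by the teacher. Each trial gives at most one bit.

Errors flow through the teacher, but its weights are determined only by reward bits and by its own randomness. After $R$ bits we therefore have $I(W;B)\le R$.

### 2.3 Training a feedback matrix in stages

Choose a number of stages $N$. Write $p=k_1+\dots+k_N$ with $1\le k_j\le\lceil p/N\rceil$, and put $m=16\lceil p/N\rceil$. Starting from $B=0$, stage $j$ does the following.

1. Draw $F_j\in\mathbb R^{p\times m}$ and $G_j\in\mathbb R^{n\times m}$ with independent $\mathcal N(0,1/m)$ entries.
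2. Start $h$ at each column of $G_j$, with target zero, and let (1) settle under the current $B$. Use rewards to estimate the inner products of the remaining errors with the columns of $F_j$. This gives an $m\times m$ matrix $\hat Y_j$.
3. Let $P_j,Q_j$ hold the top $k_j$ left and right singular vectors of $\hat Y_j$. Put $f_j=F_jP_j$ and $g_j=G_jQ_j$, and set

$$
B^{\mathsf T}=\eta\sum_{i\le j}\gamma^{2i}g_if_i^{\mathsf T}. \tag{2}
$$

Here $\gamma$ is a small constant and $\eta$ is a learning rate, both specified in the appendix. Each stage learns to correct part of the error that the faster stages leave behind.

### 2.4 Recirculating the error

We also consider a different teacher, for $p=n$ and orthogonal $W$. Let $Q$ be a Haar-random orthogonal feedback matrix. Then $V=WQ$ describes one loop from the outputs, through the layer, and back to the outputs.

During warm-up, the teacher injects independent uniform unit vectors $\xi_1,\dots,\xi_d$ and circulates each $\ell$ times. For each it collects $n$ reward bits, using standard Gaussian perturbations $\zeta_{is}$, and forms

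$$
z_i=\frac{\sqrt{\pi/2}}{n}\sum_{s=1}^n\operatorname{sign}\langle\zeta_{is},V^\ell\xi_i\rangle\,\zeta_{is},\qquad \hat B=\frac nd\sum_{i=1}^d\xi_iz_i^{\mathsf T}.
$$

This is a noisy but unbiased estimate of $V^{-\ell}$. The synthetic gradient is

$$
\tilde\lambda=\frac1\ell\,Q\sum_{j=0}^{\ell-1}V^j\hat B\,V^{\ell-1-j}e. \tag{3}
$$

Horner's rule evaluates (3) with $2(\ell-1)$ forward passes and two stored activity vectors. Its mean is $W^{\mathsf T}e$, and each term rotates the estimation noise differently. This is a linear analogue of Hellman's (1980) method for inverting permutations. Eberly et al. (2006) give related exact block Krylov formulas.

## 3 Theoretical results

We give informal statements here, with exact statements and proofs in Appendix A. The first result limits every constant feedback matrix, however it was obtained.

**Theorem 1 (Informal).** *Suppose the law of $W$ is invariant under orthogonal transformations of the outputs, $p$ is large, and $2\le\tau\le\exp(cp/\log p)$.*

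*(a) If $B$ has half-life $\tau$ with probability at least $\frac12$, then $I(W;B)=\Omega(p^2/\log\tau)$.*

*(b) If, with probability at least $\frac12$, $B^{\mathsf T}e$ is a descent direction for every $e\neq0$, then $I(W;B)=\Omega(p^2)$.*

This covers Gaussian and random orthogonal readouts, and it puts no restriction on the norm or conditioning of $B$. The reason for the logarithm is that eigenvalues of $WB^{\mathsf T}$ repel one another. Stability confines them to a half-plane, which is unlikely. Spreading them over $\log\tau$ scales weakens the repulsion, but only by a factor of order $\log\tau$.

The staged teacher attains this bound.

**Theorem 2 (Informal).** *For every $W$ with singular values in a fixed interval $[1,\kappa]$, and every $N\le cp/\log p$, the procedure of Section 2.3 uses $O(p^2/N)$ reward bits. With probability at least $0.9$, it returns a matrix that halves errors in $e^{O(N)}$ trials.*

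Both theorems apply when $W$ is uniformly random with orthonormal rows. The best learning time obtainable from $R$ reward bits is then

$$
\tau=\exp\big(\Theta(p^2/R)\big),\qquad Cp\log p\le R\le cp^2,
$$

independently of the number of neurons $n$.

Recirculation replaces $\log\tau$ by $\tau$ in the trade-off.

**Theorem 3 (Informal).** *Let $W$ be an $n\times n$ orthogonal matrix, with $n$ large.*

*(a) For $\ell\le\sqrt n$, $O(n^2\log n/\ell)$ reward bits suffice for (3) to approximate $W^{\mathsf T}e$ to any fixed relative accuracy, for all $e$, with probability at least $0.9$.*

*(b) For Haar-random $W$, this is optimal up to the logarithm among teachers that use $O(\ell)$ forward passes per error and retain only reward information between errors.*

## 4 Applications

### 4.1 Learning many associations

Consider learning $n$ associations through a Haar-random orthogonal readout, as when a motor circuit must adapt to an unfamiliar decoder. For a teacher, define the total cost as the number of warm-up trials plus $n\tau$, where $\tau$ passes suffice to halve every error. For a learner driven by reward bits alone, count the trials needed to halve the errors on $n$ orthonormal targets. We require success probability $0.9$.

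**Corollary 1.** *The optimal costs are as follows.*

| Method | Trials |
|---|---|
| Reward bits alone | $\Omega(n^2)$ |
| Reward-trained constant feedback matrix | $\Theta(n^2/\log n)$ |
| Reward-trained recirculating teacher | $\Omega(n^{3/2})$ and $O(n^{3/2}\log n)$ |
| Backpropagation, given $W$ | $n$ |

On this task, training a teacher is provably a better use of reward than training the layer directly. Whether the improvement on $n^2$ is logarithmic or polynomial depends on the teacher's architecture.

### 4.2 A non-linear network with both layers plastic

Feedback alignment often works because $W$ moves towards $B$. This is of no help when the task determines $W$.

Take $\hat y=W\tanh(Ux)$, with $n$ hidden units, $n$ outputs and $x\in\mathbb R^{n+1}$. The target is $W^\star\tanh(x_{1:n})$ for a Haar-random orthogonal $W^\star$. With probability $\frac12$ the input is $(z,0)$ for a standard Gaussian $z$, and otherwise it is $(0,1)$. Both layers follow the population feedback alignment update with a constant matrix $B$ and any positive learning rates.

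**Corollary 2.** *Let $n$ be large and $2\le\tau\le\exp(cn/\log n)$. Suppose that, with probability at least $\frac12$, the Jacobian of the update has spectral radius at most $2^{-1/\tau}$ at some global minimum. Then $I(W^\star;B)=\Omega(n^2/\log\tau)$.*

### 4.3 Should the teacher approximate the gradient?

Learned feedback is usually judged by its angle to the true gradient. Under the assumptions of Theorem 1(b), keeping that angle below $90^\circ$ for every error costs order $p^2$ bits, however slowly one is willing to learn. Theorem 2 obtains convergence from as few as $O(p\log p)$ bits. Every saving beyond a constant factor therefore requires a feedback matrix that sometimes fails to point downhill.

## 5 Discussion

For a fixed, well-conditioned, rotation-invariant linear readout, we have found the exchange rate between the reward spent on a feedback matrix and the speed of the learning it supports. For a square readout, polynomial learning time requires order $1/\log n$ bits per forward weight. This is close to the one bit per weight used by sign-symmetric feedback. For orthogonal readouts, recirculation does much better because it uses each learned number many times.

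The results have clear limits. We prove matching bounds only for fixed linear readouts. For non-linear networks we have a lower bound on one task, with no spare hidden units, and no matching construction. The staged teacher uses designed perturbations and singular value decompositions, so it establishes what is possible without being a circuit model. We report no experiments.

Theorem 1 bounds information, and it becomes a bound on rewards only when rewards are the teacher's sole source of information. A rule that reads vector-valued responses, such as the weight mirror, can acquire many bits per trial. Halikias et al. (2026) study the limits of that kind of access. The rule of Lansdell et al. (2020) uses the error vector as a regressor, so the bound on information applies to the matrix it learns, but the reward count applies only when those errors are independent of $W$.

The main question left open is whether recirculation gives a comparable gain for non-orthogonal weights that change during learning.

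## A Proofs

Each theorem uses one of the following assumptions.

- **A1:** $W$ is random, and $OW$ has the same law as $W$ for every orthogonal $O$.
- **A2:** the $p$ singular values of $W$ lie in a known interval $[1,\kappa]$.
- **A3:** $p=n$ and $W$ is orthogonal.

The positive constants $c,C$ may change from line to line. They are absolute, except that in Section A.2 they may depend on $\kappa$.

### A.1 The lower bound

**Proposition 1.** *Let $A$ be any real $p\times p$ matrix, let $O$ be Haar distributed on $\mathrm O(p)$, and let $\Gamma>1$. Let $\mathcal S$ be the set of matrices whose eigenvalues all have positive real part and whose ratio of largest to smallest eigenvalue modulus is less than $\Gamma$. Then*

$$
\Pr(OA\in\mathcal S)\le\exp\Big(-\frac{p^2}{48(1+\log\Gamma)}+p\log 2p\Big).
$$

*Proof.* The bound exceeds one for $p\le2$, so let $p\ge3$. Conjugating $OA$ by an independent Haar matrix preserves its spectrum and makes its law orthogonally invariant on both sides. Adding a small multiple of a standard Gaussian matrix keeps this invariance and gives a density. Since $\mathcal S$ is open, Fatou's lemma reduces the claim to a random matrix $M$ whose density $\pi$ is invariant on both sides.

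*Step 1: the law of the phases.* We use the real Schur change of variables (Edelman, 1997; Sommers & Wieczorek, 2008). Fix the number of real eigenvalues. Then $M$ is orthogonally similar to a block upper triangular matrix $T$, whose diagonal blocks $Z_a$ are scalars or real $2\times2$ matrices with non-real eigenvalues. For computing the law of the spectrum, the blocks have Lebesgue density proportional to

$$
\Big(\int\pi(T)\,dT_{\rm upper}\Big)\prod_{a<b}\ \prod_{\mu\in\operatorname{spec}Z_a,\ \mu'\in\operatorname{spec}Z_b}|\mu-\mu'|. \tag{4}
$$

The integral is over the entries above the diagonal blocks. Multiplying $T$ on either side by a block diagonal orthogonal matrix preserves both $\pi$ and $dT_{\rm upper}$. So the integral depends only on the singular values of the blocks.

Write a $2\times2$ block as $\alpha$ times a rotation by $\vartheta$ plus $\beta$ times a reflection, with $\alpha,\beta\ge0$. Its singular values depend only on $\alpha,\beta$, and Lebesgue measure is uniform in $\vartheta$. Its eigenvalues are $re^{\pm i\theta}$, where $r^2=\alpha^2-\beta^2$ and $r\cos\theta=\alpha\cos\vartheta$. For fixed $\alpha,\beta$,

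$$
d\vartheta\propto v(\theta)\,d\theta,\qquad v(\theta)=\frac{\sin\theta}{\sqrt{1-(r/\alpha)^2\cos^2\theta}},\qquad 0<\theta<\pi.
$$

Note that $\sin\theta\le v(\theta)\le1$ and $v(\pi-\theta)=v(\theta)$. A scalar block has phase $0$ or $\pi$, and for it we put $v=1$.

Condition on the block sizes, the absolute values of the scalar blocks, and all the $\alpha,\beta$. Write the $p$ eigenvalues as $\mu_j=e^{x_j+i\theta_j}$, and define

$$
w_{jl}=e^{-|x_j-x_l|+i(\theta_j-\theta_l)},\qquad H=-\sum_{j\not\sim l}\log|1-w_{jl}|.
$$

The sum runs over ordered pairs in different blocks. We have $|\mu_j-\mu_l|=\max(|\mu_j|,|\mu_l|)\,|1-w_{jl}|$. By (4), the block phases therefore have conditional density

$$
\mathcal Z^{-1}e^{-H/2}\prod_a v_a \tag{5}
$$

relative to independent uniform phases, where $\mathcal Z$ is the normalizing constant.

*Step 2: $H$ is large on $\mathcal S$.* Put $\rho=e^{-1/p}$. For $|w|\le1$,

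$$
|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge0.
$$

Thus $-\log|1-w|\ge-\log|1-\rho w|-\frac1{2p}$. At most $2p$ ordered pairs lie within a block, and each satisfies $-\log|1-\rho w|\le\log2p$. Expanding the logarithm gives

$$
H\ge\sum_{k\ge1}\frac{\rho^k}{k}E_k-2p\log2p-\frac p2,\qquad E_k=\sum_{j,l}e^{-k|x_j-x_l|}\cos k(\theta_j-\theta_l).
$$

On $\mathcal S$, the $x_j$ lie in an interval of length $\log\Gamma$. Consider the measure with mass $\frac12$ at each endpoint and density $\frac k2$ inside. Its integral against $e^{-k|x-\cdot|}$ equals one for every $x$ in the interval. This kernel is positive definite, so Cauchy–Schwarz gives

$$
E_k\ge\frac{c_k^2}{1+\frac k2\log\Gamma},\qquad c_k=\sum_j\cos k\theta_j.
$$

If $\cos\theta\ge0$, then $2\cos\theta-\cos2\theta\ge1$. Hence $p^2\le(2c_1-c_2)^2\le6(c_1^2+c_2^2/2)$. Keeping $k=1,2$ and using $\rho^2\ge\frac12$, we find that on $\mathcal S$

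$$
H\ge 2s:=\frac{p^2}{12(1+\log\Gamma)}-2p\log2p-\frac p2. \tag{6}
$$

*Step 3: large $H$ is unlikely on $\mathcal S$.* Split $H=H_{\rm o}+H_{\rm e}$, where

$$
H_{\rm o}=\frac12\sum_{j\not\sim l}\log\Big|\frac{1+w_{jl}}{1-w_{jl}}\Big|,\qquad H_{\rm e}=-\frac12\sum_{j\not\sim l}\log|1-w_{jl}^2|.
$$

Negating the eigenvalues of one block preserves $H_{\rm e}$ and the $v_a$. It negates every term of $H_{\rm o}$ that involves that block. So $H_{\rm o}$ averages to zero over each orbit of these sign changes, and by Jensen's inequality $e^{-H_{\rm o}/2}$ averages to at least one. Conditioning (5) on the orbit yields

$$
\Pr(H_{\rm o}\ge s)\le e^{-s/2}. \tag{7}
$$

Next let $H_{\rm r}$ be the part of $H_{\rm e}$ coming from pairs of real eigenvalues. It does not depend on the phases. The function $\log|1-w|$ has mean zero on every circle about the origin of radius at most one. Under uniform phases, therefore, $H$ has mean $H_{\rm r}$. Since $\log\sin\theta$ has mean $-\log2$, Jensen's inequality gives

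$$
\mathcal Z\ge2^{-p/2}e^{-H_{\rm r}/2}.
$$

We claim that $H_{\rm o}\ge H_{\rm r}$ on $\mathcal S$. The spectrum of each block is closed under conjugation, so an ordered pair of blocks contributes

$$
\frac12\sum_{\mu,\mu'}\log\frac{|\mu+\overline{\mu'}|}{|\mu-\mu'|}
$$

to $H_{\rm o}$. This is non-negative when all real parts are positive. For two positive real eigenvalues we have $0<w<1$ almost surely, and then $\log\frac{1+w}{1-w}\ge-\log(1-w^2)$. This proves the claim.

On $\mathcal S\cap\{H_{\rm e}\ge s\}$, the density (5) is therefore at most $2^{p/2}e^{-s/2}$. Together with (6) and (7), this gives

$$
\Pr(M\in\mathcal S)\le(1+2^{p/2})e^{-s/2}.
$$

The proposition follows because $\log(1+2^{p/2})+p/8\le\frac p2\log2p$ for $p\ge3$. ∎

**Theorem 1.** *Assume A1, let $B$ be jointly distributed with $W$, and let $\tau\ge1$.*

*(a) If $B$ has half-life $\tau$ with probability at least $\frac12$, then*

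$$
I(W;B)\ge\frac{p^2}{70\log(11\tau)}-p\log2p-1.
$$

*(b) If, with probability at least $\frac12$, $e^{\mathsf T}WB^{\mathsf T}e>0$ for all $e\ne0$, then $I(W;B)\ge p^2/70-p\log2p-1$.*

*Proof.* Suppose an event has probability at least $\frac12$ under the joint law, and at most $q$ when $B$ is replaced by any fixed matrix. Data processing for relative entropy gives

$$
I(W;B)\ge\tfrac12\log_2(1/q)-1. \tag{8}
$$

For fixed $B$, A1 lets us replace $WB^{\mathsf T}$ by $OA$, with $O$ Haar and independent of $A$. We condition on $A$.

For (a), every eigenvalue satisfies $|1-\mu|\le2^{-1/\tau}$. Hence $\operatorname{Re}\mu>0$ and $\frac1{2\tau}\le|\mu|<2$. Apply Proposition 1 with $\Gamma=4\tau$, and then (8).

For (b), $A$ must be invertible. Its polar decomposition gives $OA=O'D$, with $D$ positive definite and $O'$ Haar. Write an eigenvector of $O'$ as $Dz$, with eigenvalue $\mu$. Then $z^*OAz=\mu\,z^*Dz$, so $\operatorname{Re}\mu>0$. Apply Proposition 1 to $O'$, let $\Gamma\downarrow1$, and use (8). ∎

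### A.2 The staged teacher

Define $\|A\|_\star=\|A\|+\|A\|_F/\sqrt m$. This is at most $2\|A\|$ when $A$ has rank at most $m$.

Let $G$ have $m$ columns and independent $\mathcal N(0,1/m)$ entries. Each of the following standard statements holds with probability at least $1-Ce^{-cm}$.

- **(G1)** For a fixed $A$ and all unit vectors $v$, $\big|\|AGv\|-\|A\|_F/\sqrt m\big|\le C\|A\|$. In particular, $\|AG\|\le C\|A\|_\star$.
- **(G2)** For a fixed $E$ with $k\le m/16$ orthonormal columns, $\sigma_k(G^{\mathsf T}E)\ge\frac12$.
- **(G3)** An $m\times m$ matrix with independent entries uniform on $[-\delta/2,\delta/2]$ has norm at most $C_0\delta\sqrt m$.

Statement (G1) is the two-sided Chevet inequality combined with Gaussian concentration. See Vershynin (2018, Sections 11.2, 7.3 and 4.4, respectively).

**Lemma 1.** *Fix $A$ and $k\le m/16$ with $\sigma_k(A)\ge1$. Let $F,G$ be independent Gaussian matrices as above, and put $Y=F^{\mathsf T}AG$. With probability at least $1-Ce^{-cm}$, we have $\frac14\le\sigma_k(Y)\le\|Y\|\le C\|A\|_\star$, and the following holds.*

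*Let $\hat Y$ be any matrix with $\|\hat Y-Y\|\le s/10$, where $s=\sigma_k(\hat Y)$. Let $P\Sigma Q^{\mathsf T}$ be its rank-$k$ truncated singular value decomposition. Put $f=FP$, $g=GQ$ and $S=f^{\mathsf T}Ag$. Then*

$$
\|\Sigma^{-1}S-I\|\le\tfrac1{10},\qquad \|AgS^{-1}\|,\ \|S^{-1}f^{\mathsf T}A\|\le C,\qquad \|A-AgS^{-1}f^{\mathsf T}A\|_\star\le Cs.
$$

*Proof.* Write $A=A'+A''$, where $A'$ holds the top $k$ singular components. Applying (G2) twice gives $\sigma_k(Y)\ge\frac12\sigma_k(AG)\ge\frac14\sigma_k(A)$. Applying (G1) twice gives the bound on $\|Y\|$.

We have $\|A''\|\le\sigma_k(A)$, and $\|A''Gv\|\le\|AGv\|$ for every $v$. So (G1) implies

$$
\|A''\|_\star\le\min_{\|v\|=1}\|A''Gv\|+C\|A''\|\le C\sigma_k(AG)\le Cs.
$$

By (G1) again, $A''G$, $F^{\mathsf T}A''$ and $F^{\mathsf T}A''G$ all have norm at most $Cs$.

By (G2), there are matrices $X,X'$ of norm at most $2$ with $A'=XF^{\mathsf T}A'=A'GX'$. Consequently

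$$
A=XYX'+\Delta_0,\qquad AG=XY+\Delta_1,\qquad F^{\mathsf T}A=YX'+\Delta_2,
$$

where each $\|\Delta_i\|_\star\le Cs$.

In the singular bases of $\hat Y$, the leading block of $Y$ is $S$, and $\|S-\Sigma\|\le s/10$. This proves the first claim. The other blocks have norm at most $1.1s$. So $J=QS^{-1}P^{\mathsf T}$ satisfies

$$
\|J\|\le C/s,\qquad \|YJ\|,\ \|JY\|\le C,\qquad\|Y-YJY\|\le Cs.
$$

It follows that $\|AGJ\|$ and $\|JF^{\mathsf T}A\|$ are at most $C$, which is the second claim. Finally,

$$
A-AGJF^{\mathsf T}A=\Delta_0+X(Y-YJY)X'-\Delta_1JYX'-XYJ\Delta_2-\Delta_1J\Delta_2.
$$

Every term after the first has rank at most $m$ and norm at most $Cs$. ∎

**Theorem 2.** *Assume A2. There are $c,C$, depending only on $\kappa$, such that the following holds for $p\ge2$ and every integer $1\le N\le cp/\log p$. The staged procedure can be run with at most $Cp^2/N$ reward bits and $C^Np$ further trials. With probability at least $0.9$, its output satisfies $\|(I-WB^{\mathsf T})^t\|\le\frac12$ for all $t\ge C^N$.*

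*Proof.* Define, for the analysis only,

$$
A_1=W,\qquad S_j=f_j^{\mathsf T}A_jg_j,\qquad A_{j+1}=A_j-A_jg_jS_j^{-1}f_j^{\mathsf T}A_j.
$$

Put $Y_j=F_j^{\mathsf T}A_jG_j$, $s_j=\sigma_{k_j}(\hat Y_j)$ and $s_0=\sqrt N$. We show inductively that the teacher can arrange

$$
\|\hat Y_j-Y_j\|\le s_j/10. \tag{9}
$$

Steps 1 and 2 draw consequences from (9) for the completed stages. Step 3 uses them to obtain (9) for the next stage. Every probabilistic statement is applied to fresh randomness, conditionally on the past.

*Step 1: bounds for completed stages.* The matrix $W-A_j$ has rank at most $k_1+\dots+k_{j-1}$. Weyl's inequality gives $\sigma_{k_j}(A_j)\ge\sigma_p(W)\ge1$, so Lemma 1 applies. Since $\|W\|_\star\le Cs_0$, it yields

$$
\tfrac15\le s_j\le\|\Sigma_j\|\le Cs_{j-1},\qquad \|Y_j\|\le Cs_{j-1}. \tag{10}
$$

Statement (G1) also gives $\|F_j\|,\|WG_j\|\le C\sqrt N$.

The recursion implies $f_a^{\mathsf T}A_i=0$ and $A_ig_a=0$ for $a<i$. After $j$ stages, define block matrices by

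$$
\mathsf L_{ai}=f_a^{\mathsf T}A_ig_iS_i^{-1},\qquad \mathsf U_{ia}=S_i^{-1}f_i^{\mathsf T}A_ig_a\qquad(a,i\le j).
$$

They are lower and upper triangular, respectively, with identity diagonal blocks. By Lemma 1, $A_ig_iS_i^{-1}$ and $S_i^{-1}f_i^{\mathsf T}A_i$ have bounded norm and rank at most $m$. They are independent of $F_a,G_a$ for $a>i$. Hence (G1) bounds every off-diagonal block by an absolute constant $C_1$. Fix $\gamma\in(0,1)$ with $C_1\gamma/(1-\gamma)\le\frac1{10}$.

*Step 2: convergence under the feedback (2).* Take target zero, and set $u_i=f_i^{\mathsf T}A_ih$. Summing the recursion gives

$$
e=Wh=\sum_{i\le j}A_ig_iS_i^{-1}u_i+A_{j+1}h. \tag{11}
$$

The last term is conserved by (1), because $A_{j+1}g_i=0$ for $i\le j$. With $\mathbf F=[f_1,\dots,f_j]$, equation (11) also gives $\mathbf F^{\mathsf T}e=\mathsf Lu$.

Let $S$, $\Sigma$ and $K$ be block diagonal, with blocks $S_i$, $\Sigma_i$ and $\gamma^{2i}I$. The update becomes $u\leftarrow(I-\eta S\mathsf UK\mathsf L)u$. In terms of $v=\Sigma^{-1/2}u$ and $D=\Sigma K$, this is

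$$
v\leftarrow(I-\eta D^{1/2}\Phi D^{1/2})v,\qquad \Phi=(\Sigma^{-1}S)(K^{-1/2}\mathsf UK^{1/2})(K^{1/2}\mathsf LK^{-1/2}).
$$

In the last two factors, a block at distance $r$ from the diagonal has norm at most $C_1\gamma^r$. All three factors are therefore within $\frac1{10}$ of the identity, and $\|\Phi-I\|\le\frac12$.

Choose $\eta=1/(5\|D\|)$, which the teacher knows. One step changes $\|v\|^2$ by at most

$$
\big(-\eta+\tfrac94\eta^2\|D\|\big)\|D^{1/2}v\|^2\le-\tfrac\eta2\|D^{1/2}v\|^2.
$$

By (10), $D$ and $\Sigma$ have condition number at most $C^N$. Also $\|\mathsf L^{-1}\|\le2\gamma^{-N}$ and $\|\mathbf F\|\le CN$. Returning to (11), we obtain

$$
\|e_t-A_{j+1}h_0\|\le C^N(1-C^{-N})^t\,\|e_0\|. \tag{12}
$$

When $j=N$, the matrix $\mathbf F$ is square. It is invertible because $\mathbf F^{\mathsf T}W[g_1,\dots,g_N]=\mathsf LS\mathsf U$. Since $\mathbf F^{\mathsf T}A_{N+1}=0$, we have $A_{N+1}=0$. Every $e_0$ has the form $Wh_0$, so (12) proves the convergence claim after enlarging $C$.

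*Step 3: measurement.* At stage $j$, run the feedback from the first $j-1$ stages for $C^N$ trials, starting from each column of $G_j$. Let $\tilde Y$ hold the inner products of the resulting errors with the columns of $F_j$. For large enough $C$, (12) gives

$$
\|\tilde Y-Y_j\|\le\tfrac1{400}\le\sigma_{k_j}(Y_j)/100.
$$

For $j=1$ we have $\tilde Y=Y_1$. One reward bit compares any entry of $\tilde Y$ with any threshold.

Proceed in rounds with mesh size $\delta$, starting from $s_{j-1}/\sqrt m$ and halving each round. In each round, locate every entry in an independently and uniformly shifted grid of mesh $\delta$. Let $\hat Y_j$ consist of the cell midpoints. The rounding errors are independent and uniform, so (G3) gives $\|\hat Y_j-\tilde Y\|\le C_0\delta\sqrt m$.

Stop when $C_0\delta\sqrt m\le\sigma_{k_j}(\hat Y_j)/20$. At that point

$$
\|\hat Y_j-Y_j\|\le\frac{s_j}{20}+\frac{s_j+\|\hat Y_j-Y_j\|}{100},
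$$

which implies (9).

*Step 4: cost.* In the first round, search outward from zero. By (10), the number of bits used is at most

$$
\sum_{a,b}\big(3+|\tilde Y_{ab}|/\delta\big)\le3m^2+m^{3/2}\|\tilde Y\|/\delta\le Cm^2.
$$

In later rounds, the previous estimate leaves a bounded number of possible cells for each entry. Each round therefore costs at most $Cm^2$ bits and $mC^N$ settling trials.

Stage $j$ stops at the latest when $C_0\delta\sqrt m\le\sigma_{k_j}(Y_j)/40$. By (9) and (10), it takes at most $C+\log_2(s_{j-1}/s_j)$ rounds. These bounds telescope to at most $CN$ rounds in total. Since $m\le32p/N$, this gives the stated budgets. We abort if a budget is exceeded.

We used $O(N^2)$ events, each failing with probability at most $Ce^{-cm}$. As $m\ge16p/N$, the total failure probability is below $0.1$ when the constant in $N\le cp/\log p$ is small enough. ∎

### A.3 The recirculating teacher

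**Theorem 3.** *Assume A3.*

*(a) Let $0<\varepsilon<1$, $n\ge n_0(\varepsilon)$ and $1\le\ell\le\sqrt n$. Take $d=\lceil C\varepsilon^{-2}n\log n/\ell\rceil$ in Section 2.4, so that warm-up uses $R=dn$ bits and at most $2R$ trials. With probability at least $0.9$, $\|\tilde\lambda-W^{\mathsf T}e\|\le\varepsilon\|e\|$ for all $e$.*

*(b) Let $W$ be Haar distributed, and let $\tau$ be an integer with $1\le\tau+1\le n/8$. Suppose a procedure holds $R$ bits about $W$ and an independent random seed. Given $y$, it makes at most $\tau$ adaptive forward passes and returns $h$, retaining nothing for later targets. If, with probability at least $\frac12$, it achieves $\|Wh-y\|\le\frac12$ for every standard basis vector $y$, then $R\ge cn^2/(\tau+1)-1$.*

*Proof.* (a) Put $K(x)=[x,Vx,\dots,V^{\ell-1}x]$ and $z_i'=V^{-\ell}z_i$. Since $W^{\mathsf T}=QV^{-1}$, the operator norm of the error in (3) is

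$$
\Big\|\frac n{d\ell}\sum_{i=1}^dX_i-I\Big\|,\qquad X_i=K(\xi_i)K(z_i')^{\mathsf T}.
$$

The pairs $(\xi_i,z_i')$ are independent, with a rotation-invariant law that does not depend on $V$. Given $\xi$, the component of $z'$ along $\xi$ is an average of $n$ half-normal variables with mean one. The remainder is a centered Gaussian on $\xi^\perp$, with variance $\pi/(2n)$ per coordinate. Hence $\mathbb E[X_i\mid V]=(\ell/n)I$ and $\mathbb E\|z'\|^2\le C$. Also $\|z'\|\le C$ except with probability $Ce^{-cn}$.

Gershgorin's theorem gives

$$
\|K(\xi)\|^2\le1+2\sum_{j=1}^{\ell-1}|\langle\xi,V^j\xi\rangle|.
$$

For a uniform unit vector, $\mathbb E_\xi\langle\xi,V^j\xi\rangle^2\le((\operatorname{tr}V^j)^2+2n)/n^2$. The matrix $V$ is Haar distributed, so $\mathbb E(\operatorname{tr}V^j)^2\le j+1$ for $j\le n/4$ (Diaconis & Evans, 2001). Since $\ell\le\sqrt n$, Markov's inequality gives $\mathbb E_\xi\|K(\xi)\|^2\le C$ with probability at least $0.99$ over $V$. Fix such a $V$.

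The map $x\mapsto\|K(x)\|$ is $\sqrt\ell$-Lipschitz, and both $\xi_i$ and the direction of $z_i'$ are uniform on the sphere. By concentration, the event

$$
\Omega_i=\{\|K(\xi_i)\|\le C,\ \|K(z_i')\|\le C\}
$$

fails with probability at most $Ce^{-c\sqrt n}$. Put $\bar X_i=X_i\mathbf 1_{\Omega_i}$. Then

$$
\|\bar X_i\|\le C,\qquad \mathbb E\bar X_i\bar X_i^{\mathsf T}\preceq C\,\mathbb EK(\xi_i)K(\xi_i)^{\mathsf T}=\frac{C\ell}nI,
$$

and the same bound holds for $\mathbb E\bar X_i^{\mathsf T}\bar X_i$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives

$$
\Pr\Big(\Big\|\sum_i(\bar X_i-\mathbb E\bar X_i)\Big\|\ge\frac{\varepsilon d\ell}{2n}\Big)\le2n\exp(-c\varepsilon^2d\ell/n)\le0.01.
$$

Finally, $\|X_i\|\le\ell\|z_i'\|$. By Cauchy–Schwarz, truncation changes each mean by at most $C\ell e^{-c\sqrt n}$, which is below $\varepsilon\ell/(2n)$ for large $n$. For large $n$, all the $\Omega_i$ also hold with probability at least $0.99$. This proves (a).

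(b) We solve several instances with the same stored bits, in the spirit of Yao (1990). Fix the seed and one value of the bits. Run the procedure on the first $k=\lfloor n/(8(\tau+1))\rfloor$ basis vectors, and append each returned $h$ as a further query.

Orthonormalize the queries, padding them to exactly $r=k(\tau+1)$. Given the past, each response is uniform on the unit sphere orthogonal to the earlier responses. The responses therefore span a uniformly random $r$-dimensional subspace.

Let $\phi^2$ be the sum of the squared projections of the $k$ targets onto this subspace. Success requires $\phi^2\ge3k/4$, while $\mathbb E\phi^2=kr/n\le k/8$. The variable $\phi$ is distributed as the Frobenius norm of a $k\times r$ corner of a Haar matrix in $\mathrm{SO}(n)$. Such a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cnt^2}$ (Meckes, 2019, Chapter 5). Success thus has probability at most $e^{-cnk}$. A union bound over the stored bits gives $2^Re^{-cnk}\ge\frac12$, and $k\ge n/(16(\tau+1))$. ∎

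### A.4 The applications

*Proof of Corollary 1.* A learner driven by reward bits alone is the case $\tau=0$ of Theorem 3(b).

For a constant feedback matrix, either $\tau\ge n$ and the cost is at least $n^2$, or Theorem 1(a) gives $R\ge cn^2/\log n$. For the matching upper bound, use Theorem 2 with $N=\lfloor\log n/(2\log C)\rfloor$, so that $C^N\le\sqrt n$.

For recirculation, use Theorem 3(a) with $\varepsilon=\frac12$ and $\ell=\lfloor\sqrt n\rfloor$. The update $h\leftarrow h-\tilde\lambda$ then halves every error. Theorem 3(b) gives $R+n\tau\ge cn^{3/2}$ when $\tau+1\le n/8$, and this bound is immediate for larger $\tau$.

Backpropagation removes each error in one step. ∎

*Proof of Corollary 2.* Write $U=[U_0,u]$. Global minima have zero loss, so they satisfy $W\tanh(U_0z)=W^\star\tanh z$ for all $z$, and $W\tanh u=0$.

The functions $\tanh\langle a,\cdot\rangle$, for non-zero vectors $a$ distinct up to sign, are linearly independent (Sussmann, 1992). So each coordinate vector occurs, up to sign, among the $n$ rows of $U_0$. Hence $U_0$ is a signed permutation matrix $\Pi$, with $W=W^\star\Pi^{\mathsf T}$ and $u=0$.

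The population update of the last column is

$$
u\leftarrow u-\tfrac\eta2\tanh'(u)\circ\big(B^{\mathsf T}W\tanh u\big),
$$

where $\circ$ is the entrywise product. At $u=0$, its derivatives with respect to all other weights vanish. The spectrum of the full Jacobian therefore contains that of $I-\frac\eta2W^\star\Pi^{\mathsf T}B^{\mathsf T}$.

For fixed $B$, apply Proposition 1 with $\Gamma=4\tau$, and take a union bound over the at most $(2n)^n$ choices of $\Pi$. The set $\mathcal S$ is invariant under positive scaling, so $\eta$ plays no role. Inequality (8) gives

$$
I(W^\star;B)\ge\frac{n^2}{70\log(11\tau)}-2n\log2n-1,
$$

which proves the claim in the stated range. ∎

### A.5 Discussion of assumptions

- **A1** expresses ignorance of the readout's orientation. Structure known in advance, such as symmetry, can make feedback much cheaper.
- **A2** is a condition under which backpropagation halves errors in a bounded number of trials. The slowdown in Theorem 2 is therefore due to the feedback. Inequality (12) allows errors to grow transiently by a factor of up to $C^N$.
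- **A3** ensures that recirculation preserves norms and that inversion equals transposition. We make no claim about (3) for other matrices.
- **Constant feedback** is essential in Theorem 1, but constant momentum does not evade the bound. With heavy-ball coefficient $\beta\in(0,1)$, each eigenvalue of $WB^{\mathsf T}$ is $\mu=(1-z_1)(1-z_2)$, where $z_1,z_2$ are the corresponding characteristic roots and $z_1z_2=\beta$. Half-life $\tau$ then gives $\operatorname{Re}\mu\ge(1-|z_1|)(1-|z_2|)\ge1/(4\tau^2)$ and $|\mu|<4$. Proposition 1 applies with $\Gamma=16\tau^2$.
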